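# Range-independent measure of quasistability of a vector integer linear programming problem with random criteria and bounded circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a vector integer linear programming problem with $n$ variables and constraints $Ax=b$, $0\le x\le u$. Its criteria are split into lexicographically ordered groups, each compared in the Pareto sense. Let the circuits of $A$ have entries bounded by $\Delta$. Let the first group consist of a fixed number $k$ of criteria whose coefficients are independent and have densities on $[-1,1]$ bounded by $\phi$. We prove that, with probability at least $1-\eta$, the quasistability radius in every metric $l_p$ is at least $1/M$, where $M$ is polynomial in $n,\Delta,\phi,1/\eta$ and does not depend on $b$ or $u$. On the same event the effective set, however large, is the set of integer points of at most $M$ disjoint polytopes of dimension at most $k-1$. The result extends to problems in which a fixed number of exactly known criteria with polynomially bounded integer coefficients precede the random group. For integer network flows with capacities written in binary, it gives a randomized algorithm that finds and counts the effective set in smoothed polynomial time. Earlier smoothed bounds for integer programs and their Pareto sets are polynomial only when the range of the variables is polynomial [2–7].

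**Mathematics subject classification:** 90C10, 90C29, 90C31, 68Q87.

**Keywords and phrases:** vector integer linear programming, generalized effective solution, quasistability radius, smoothed analysis, circuits, integer network flows.

## 1 Basic Definitions and Properties

We study the problem with $m$ linear criteria

$$Cx\to\min_{x\in X},\qquad X=P\cap\mathbf Z^n,\qquad P=\{x\in\mathbf R^n:\ Ax=b,\ 0\le x\le u\},\tag{1}$$

where $C\in\mathbf R^{m\times n}$, the data $A,b,u$ are integer, and $|X|>1$. Variables with $u_j=0$ and dependent equations can be deleted. We therefore assume that $u>0$ and that $A$ has $\ell\ge0$ linearly independent rows.

Let $(I_1,\dots,I_s)$ be a partition of $N_m=\{1,\dots,m\}$ into nonempty groups, and let $C_I$ be formed by the rows of $C$ with indices in $I$. A solution $x'$ is *preferred* to $x$ if $Cx'\ne Cx$ and $C_{I_i}x'\le C_{I_i}x$ for the first group $I_i$ on which these vectors differ. The *effective set* $G(C)$ consists of the solutions to which no solution is preferred. It is the Pareto set for $s=1$ and the set of lexicographic optima for $s=m$.

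The *quasistability radius* $\rho_p(C)$ is the supremum of the numbers $\varepsilon\ge0$ such that $G(C)\subseteq G(C+C')$ whenever $\|C'\|_p<\varepsilon$. Norms of matrices are taken entrywise. Emelichev and Platonov [1] proved that

$$\rho_p(C)=\min_{x\in G(C)}\ \min_{x'\in X\setminus\{x\}}\frac{\|[C_{I_1}(x'-x)]^+\|_p}{\|x'-x\|_q},\qquad \frac1p+\frac1q=1,\tag{2}$$

where $[\cdot]^+$ is the coordinatewise positive part.

Formula (2) does not say how large the radius is. For general integer variables, both the denominator and the number of effective solutions can be exponential in the length of $u$. For example, take $X=\{0,\dots,D\}^2$, $s=1$ and the rows $\pm(1,-\alpha)$ with irrational $\alpha\in(0,1)$. The radius is then positive, but it is less than $1/D$ by Dirichlet's theorem. We shall show that, for constraints with small circuits, such decay with the range is exceptional.

A *circuit* of $A$ is a nonzero integer vector in $\ker A$ with coprime entries and inclusion-minimal support. Throughout, $\Delta\in\mathbf N$ bounds the absolute values of the entries of all circuits. Any bound on the absolute values of the subdeterminants of $A$ will do. For network flows $\Delta=1$.

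Following [2, 6], we call a random matrix *$\phi$-smooth*, $\phi\ge1$, if its entries are independent and have densities supported in $[-1,1]$ and bounded by $\phi$. For instance, each entry may be uniform on its own arbitrary subinterval of length $1/\phi$.

By [1, Corollary 3], the effective set of a problem with positive radius is determined by the first group alone. To cover problems in which the order of the groups matters, we allow the leading groups to be known exactly. Fix $t\in N_s$ and use the following notation.

- $E$ is the matrix of the $e\ge0$ rows in $I_1\cup\dots\cup I_{t-1}$. Its entries are integers of absolute value at most $W\in\mathbf N$.
- $B=C_{I_t}$ has $k$ rows and entries in $[-1,1]$. The rows of later groups are arbitrary.
- A perturbation $C'$ is *admissible* if its rows in $I_1\cup\dots\cup I_{t-1}$ vanish.

The setting of [1] is $t=1$. There $E$ is empty, we take $W=1$, and all perturbations are admissible. Put

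$$d=e+k-1,\qquad \Gamma=(e+1)!\,(n\Delta)^{e+1}W^e,\qquad H=2n\Gamma,$$

$$f(z)=\max_{i\in N_k}B_iz,\qquad T(x)=\{z\in\mathbf Z^n\setminus\{0\}:\ x+z\in X,\ Ez=0\}.$$

The elements of $T(x)$ are called *moves* from $x$. The function $f$ is positively homogeneous, and $|f(z)-f(z')|\le\|z-z'\|_1$. A minimum over the empty set is $+\infty$.

**Property 1.** *Every $z\in\ker A$ has a representation with at most $n$ terms*

$$z=\sum_i\alpha_ig_i,\qquad \alpha_i>0,\quad g_i\in\ker A\cap\mathbf Z^n,\quad \|g_i\|_1\le\Gamma,\tag{3}$$

*in which each nonzero coordinate of $(g_i,Eg_i)$ has the sign of the corresponding coordinate of $(z,Ez)$. In particular, if $x,x+z\in P$ and $0\le\beta_i\le\alpha_i$, then $x+\sum_i\beta_ig_i\in P$.*

To see this, write $(z,Ez)$ as a sign-conforming sum of at most $n$ vectors of minimal support in the subspace $\{(v,Ev):v\in\ker A\}$, as in [9]. Let $(g,Eg)$ be one of them. Let $V$ be the space of vectors in $\ker A$ supported within the support of $g$. By minimality, the rows of $E$ that vanish on $g$ cut $V$ down to the line through $g$. Hence $\dim V\le e+1$. Choose a basis of $V$ consisting of circuits. By Cramer's rule, a nonzero multiple of $g$ is an integer combination of this basis with coefficients bounded by $e!(n\Delta W)^e$. Its $l_1$ norm is at most $\Gamma$.

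Replacing each $\alpha_i$ by $\lfloor\alpha_i\rfloor$, as in [10], changes $z$ by at most $n\Gamma$ in the $l_1$ norm. This gives the next property.

**Property 2.** *If $x\in X$, $x+z\in P$, $Ez=0$ and $f(z)\le-H$, then some $z'\in T(x)$ satisfies $\|z'\|_\infty\le\|z\|_\infty$ and $f(z')\le-1$.*

Let $\tau\in\mathbf N$. Two integer points $y,y'$ of $[0,u]$ belong to the same *$\tau$-cell* if, for each $j$, either $y_j=y'_j$ or both numbers lie in $[\tau,u_j-\tau]$. Each cell is the set of integer points of a box with sides parallel to the axes.

**Property 3.**

1. *If $x,x'\in X$ lie in one $\tau$-cell, $z\in\mathbf Z^n$ and $\|z\|_\infty\le\tau$, then $x+z\in X$ if and only if $x'+z\in X$.*
2. *Let $y,y'$ lie in one $2\tau$-cell, with $Ay=Ay'$. If $x\in X$ and $\|x-y'\|_\infty\le\tau$, then $x+y-y'$ belongs to $X$ and to the $\tau$-cell of $x$.*
3. *An affine subspace of dimension at most $d$ meets at most $(2n\tau+1)^d$ of the $\tau$-cells.*

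The first two statements are checked coordinatewise. For the third, the cells are separated by at most $2n\tau$ hyperplanes on which a coordinate is a half-integer, and $N$ hyperplanes divide $\mathbf R^d$ into at most $(N+1)^d$ regions.

Let $G_E$ be the effective set with respect to the groups $I_1,\dots,I_{t-1}$ only, with $G_E=X$ for $t=1$.

**Property 4.** *If $x\in G_E$ and $f(z)>0$ for all $z\in T(x)$, then $x\in G(C)$. If $z\in T(x)$ and $f(z)<0$, then $x+z$ is preferred to $x$. If $x\in X\setminus G_E$, then some solution within $l_\infty$ distance $n\Gamma$ of $x$ is preferred to $x$ already on the groups $I_1,\dots,I_{t-1}$.*

Only the last statement needs an argument. Let $x+z$ be preferred to $x$ on these groups. By (3), $z$ is a sum of copies of those $g_i$ with $\alpha_i\ge1$ and of the integer vector $\sum_i(\alpha_i-\lfloor\alpha_i\rfloor)g_i$. Each summand has norm at most $n\Gamma$ and can be added to $x$ without leaving $X$. Its criterion values are zero before the deciding group and nonpositive on that group. For at least one summand they are not all zero there.

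## 2 Lemmas

The first two lemmas will confine the effective solutions to neighbourhoods of a few affine subspaces of dimension at most $d$. The next two will control long and short moves, respectively. For a real number $a$ we write $a^\pm=\max\{\pm a,0\}$.

**Lemma 1.** *There is a map $r:\mathbf R^n\to\mathbf R^n$, depending only on $A,b,u$ and computable in polynomial time at rational points, with the following properties.*

(i) *For every $x\in P$,*

$$cx-\min_{v\in P}cv=\sum_j\big(r_j(c)^+x_j+r_j(c)^-(u_j-x_j)\big).\tag{4}$$

(ii) *The columns of $A$ with $r_j(c)=0$ have rank $\ell$.*

(iii) $\|r(c)-r(c')\|_\infty\le\Gamma\|c-c'\|_\infty$.

(iv) *Let the coordinates of $c$ be independent, with densities at most $\psi$. The probability that $|r_j(c)|\le\gamma$ for at least $\ell+d+1$ indices $j$ is at most $(2n\gamma\psi)^{d+1}$.*

**Proof.** Let $P'$ be obtained from $P$ by replacing $b$ with

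$$(1-\xi)b+\xi Au/2+(\xi^2,\dots,\xi^{\ell+1})^T.$$

For small $\xi>0$ it is nonempty. Indeed, for $x\in P$ the point $(1-\xi)x+\xi u/2$ is at distance at least $\xi/2$ from the bounds, and it needs only a correction of order $\xi^2$.

Choose a basis and put every nonbasic variable at one of its bounds. Each basic variable is then a nonconstant polynomial in $\xi$. So, for small $\xi$, every basic feasible solution of $P'$ has its basic variables strictly between their bounds, and the same choice of basis and bounds is feasible for $P$. The usual bounds on roots give such a rational $\xi$ of polynomial length. We fix it.

Take an optimal basic solution of $\min\{cx:x\in P'\}$, with basis $J$. By nondegeneracy and complementary slackness, $\pi=c_JA_J^{-1}$ is the unique optimal vector of multipliers of the equations. Put $r(c)=c-\pi A$. Then (ii) holds. The right side of (4) is nonnegative on $P$ and differs there from $cx$ by a constant. It vanishes at the corresponding basic solution of $P$, which proves (i).

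The costs for which a given vertex of $P'$ is optimal form a closed convex cone, and finitely many such cones cover $\mathbf R^n$. On each of them, $r_j(c)$ is either identically zero or equal to $cg/g_j$ for a fixed circuit $g$. Since $\|g\|_1\le\Gamma$, subdividing the segment $[c,c']$ gives (iii).

In the event of (iv), an optimal basic solution of $P'$ has a set $S$ of $d+1$ nonbasic indices with $|r_j(c)|\le\gamma$. There are at most $(2n)^{d+1}$ choices of $S$ and of the bounds taken by the variables in $S$. Fix one choice, and condition on the coordinates of $c$ outside $S$. Fixing the variables in $S$ gives a linear program that does not involve $c_S$. If the event occurs with this choice, that program has a nondegenerate optimal solution, and $\pi$ is its unique optimal vector of multipliers. Thus $\pi$ is determined without knowing $c_S$. The bound taken by $x_j$ determines whether $r_j\ge0$ or $r_j\le0$. Hence each $c_j$, $j\in S$, must lie in a fixed interval of length $\gamma$, and (iv) follows. ∎

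Let $\Theta$ be the set of pairs $\theta=(\lambda,\mu)$ with $\lambda\in\mathbf R^k_+$, $\sum_i\lambda_i=1$ and $\mu\in[-\Gamma,\Gamma]^e$. Its dimension is $d$. Put $c_\theta=\lambda^TB+\mu^TE$.

**Lemma 2.** *Let $h>0$ and $x\in X$. Suppose that no $z\in T(x)$ has $\|z\|_\infty\le H/h$ and $f(z)\le-1$. Then there are $\theta\in\Theta$ and $c$ with $\|c-c_\theta\|_\infty\le h$ and $cx\le\min_{v\in P}cv+H$.*

**Proof.** The vectors within distance $h$ of some $c_\theta$ form a compact convex set. The maximum of $cz$ over this set is $f(z)+\Gamma\|Ez\|_1+h\|z\|_1$. If the conclusion fails, the minimax theorem gives $z\in P-x$ for which this expression is less than $-H$.

Delete from (3) the terms with $Eg_i\ne0$, and call the remaining sum $z^0$. By integrality and sign conformity, the deleted coefficients sum to at most $\|Ez\|_1$. Hence $\|z-z^0\|_1\le\Gamma\|Ez\|_1$. Also $\|z^0\|_1\le\|z\|_1$, so

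$$x+z^0\in P,\qquad Ez^0=0,\qquad f(z^0)+h\|z^0\|_1<-H.$$

Shrink $z^0$ by a positive factor until $f(z^0)=-H$. The inequality $h\|z^0\|_1\le-f(z^0)$ is preserved, so now $\|z^0\|_1\le H/h$. Property 2 contradicts the hypothesis. ∎

For a polyhedral cone $K\subseteq\mathbf R^n$ put

$$\nu(K)=\min\{f(z):\ z\in K,\ \|z\|_\infty=1\}.$$

**Lemma 3.** *If $B$ is $\psi$-smooth and $K$ is fixed, then $\Pr(|\nu(K)|\le\gamma)\le n(4\psi)^k\gamma$.*

**Proof.** The number $\nu(K)$ equals one of the $2n$ minima obtained by imposing, in addition, $z_j=1$ or $z_j=-1$. Consider one such minimum that is finite, and condition on all columns of $B$ except the $j$-th. Adding $a$ to every entry of that column changes the minimum by $az_j$. So, once the differences $B_{ij}-B_{1j}\in[-2,2]$ are fixed, the minimum lies in $[-\gamma,\gamma]$ only for $B_{1j}$ in an interval of length $2\gamma$. The corresponding set of columns has volume at most $2\gamma4^{k-1}$, and the density of the column is at most $\psi^k$. Sum over the $2n$ minima. ∎

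We use the following case of [6, Theorem 4]. If $Y\subseteq\{0,\dots,D\}^n$ and $B$ is $\psi$-smooth, then, for fixed $k$, the second moment of the number of Pareto optimal points of $Y$ is at most

$$D^{9(k+1)^2}\,O\big(n^{4k}\psi^{2k(k+1)}\big).\tag{5}$$

**Lemma 4.** *Let $Y\subset\mathbf Z^n$ lie in a cube of side $D\in\mathbf N$, and let $B$ be $\psi$-smooth. Put $\delta(x)=\min\{f(x'-x):x'\in Y\setminus\{x\}\}$. Then*

$$\Pr\big(\exists x\in Y:\ |\delta(x)|\le\varepsilon\big)\le(2nD\psi)^a\varepsilon,$$

*where $a$ depends only on $k$.*

**Proof.** For $J\subseteq N_n$, let $U_J$ consist of the points $x\in Y$ that are Pareto optimal for $B$ among the points of $Y$ agreeing with $x$ on $J$. This set grows with $J$ and does not depend on the columns of $B$ indexed by $J$. Put $U=\bigcup_{|J|\le k}U_J$. It contains the Pareto set $U_\emptyset$.

Call $B$ *separating* if any two distinct points of $U$ differ by more than $\varepsilon$ in every criterion. Two distinct points of $U$ lie in a common $U_J$, with $|J|\le2k+1$, such that they differ on $J$. Fix $J$ and condition on the other columns. The probability that some such pair is within $\varepsilon$ in some criterion is at most $2k\psi\varepsilon|U_J|^2$. The mean of $|U_J|^2$ is at most $(D+1)^{2|J|}$ times (5). Summing over $J$, we see that $B$ fails to be separating with probability at most $(2nD\psi)^a\varepsilon$.

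Assume that $B$ is separating. Let $x$ be Pareto optimal and $x'\ne x$. Choose $j$ with $x'_j\ne x_j$, and then $x''\in U_{\{j\}}$ with $x''_j=x'_j$ and $Bx''\le Bx'$. The point $x''$ differs from $x$ and does not dominate it. Hence $f(x'-x)\ge f(x''-x)>\varepsilon$, and $\delta(x)>\varepsilon$.

Now let $x$ be dominated, and suppose that $\delta(x)\ge-\varepsilon$. Each Pareto optimal point $x'$ dominating $x$ satisfies $0\le B_i(x-x')\le\varepsilon$ for some $i$. By separation there are at most $k$ such points. Choose $J$ with $|J|\le k$ on which each of them differs from $x$. Take $x''\in U_J$ agreeing with $x$ on $J$, with $Bx''\le Bx$. Then take a Pareto optimal $x'$ with $Bx'\le Bx''$. It dominates $x$, so $x'\ne x''$ by the choice of $J$. Separation gives $f(x'-x)\le f(x'-x'')<-\varepsilon$, a contradiction. ∎

We now replace $X$ by a family of small sets. The family will depend only on a coarse rounding of $B$, so the remaining randomness can be used in Lemmas 3 and 4.

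Let $h,\gamma,\varepsilon$ be reciprocals of positive integers, and put

$$R_0=\frac{2n}h,\qquad R_1=n\Gamma R_0+1,\qquad \tau=R_1+\frac H\gamma,\qquad R=\frac{4H\tau}\gamma.\tag{6}$$

The number $R$ exceeds each of $R_0$, $R_1$, $\tau$, $H/h$ and $2/\gamma$.

Let $\bar B$ be obtained by rounding the entries of $B$ down to multiples of $h$. Let $\Theta_h$ consist of those $\theta\in\Theta$ in which the $\lambda_i$ are multiples of $h/(2k)$ and the $\mu_i$ are multiples of $h/(2(e+1)W)$. Every $c_\theta$ is within $l_\infty$ distance $h$ of some $c_{\theta'}$ with $\theta'\in\Theta_h$, and

$$|\Theta_h|\le(L/h)^d,\qquad L=5(d+1)W\Gamma.\tag{7}$$

For $\theta\in\Theta_h$ put $\bar c_\theta=\lambda^T\bar B+\mu^TE$, and choose a vertex $v_\theta$ of $P$ minimizing $\bar c_\theta$. Define

$$F_\theta=\{j:\ |r_j(\bar c_\theta)|\le4\Gamma h\},\qquad V_\theta=\{z\in\ker A:\ z_j=0\text{ for }j\notin F_\theta\},$$

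$$Y_\theta=\{y\in\mathbf Z^n:\ 0\le y\le u,\ y-\lfloor v_\theta\rfloor\in V_\theta\}.$$

For each $\theta\in\Theta_h$ and each $2R$-cell meeting $Y_\theta$, choose one point of $Y_\theta$ in that cell. We call these points *centres*. All choices are made by a fixed rule and depend on $B$ only through $\bar B$. For an integer point $y\in[0,u]$ define

$$K(y)=\{z\in\ker A:\ Ez=0;\ \ z_j\ge0\text{ if }y_j<\tau;\ \ z_j\le0\text{ if }y_j>u_j-\tau\},$$

$$X(y)=\{x\in X:\ \|x-y\|_\infty\le2R\},\qquad \delta_y(x)=\min\{f(z):\ z\in T(x),\ x+z\in X(y)\}.$$

We shall use three conditions:

(a) $\dim V_\theta\le d$ for all $\theta\in\Theta_h$;

(b) $|\nu(K(y))|\ge\gamma$ for every centre $y$;

(c) $|\delta_y(x)|\ge\varepsilon$ for every centre $y$ and all $x\in X(y)$.

Call $x\in X$ *marked* if $\|x-y\|_\infty\le R$ and $\delta_y(x)\ge\varepsilon$ for some centre $y$.

**Lemma 5.** *Under conditions* (a)–(c), *each $x\in X$ satisfies exactly one of the statements*

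$$\exists z\in T(x):\quad \|z\|_\infty\le R,\quad f(z)\le-\varepsilon,\tag{8}$$

$$\forall z\in T(x):\quad f(z)\ge\varepsilon\|z\|_\infty/R.\tag{9}$$

*Statement (9) holds if and only if the $R$-cell of $x$ contains a marked point. In that case the convex hull $\Pi$ of this cell satisfies $\dim(P\cap\Pi)\le d$.*

**Proof.** Statements (8) and (9) exclude each other. By Property 3, the truth of (8) depends only on the $R$-cell of $x$. It fails at a marked point, since all moves of length at most $R$ from that point stay in $X(y)$. It remains to assume that (8) fails at $x$ and to prove (9), the existence of a marked point in the cell, and the dimension bound.

*Step 1: $x$ is close to some $Y_\theta$.* Lemma 2 gives $c$ and $\theta\in\Theta_h$ with $\|c-\bar c_\theta\|_\infty\le3h$ and $cx\le\min_{v\in P}cv+H$. Let $j\notin F_\theta$. By Lemma 1(iii), $r_j(c)$ has the sign of $r_j(\bar c_\theta)$, and $|r_j(c)|>\Gamma h$. Applying (4) to $(\bar c_\theta,v_\theta)$ and to $(c,x)$ gives

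$$(v_\theta)_j\in\{0,u_j\},\qquad |x_j-(v_\theta)_j|\le H/(\Gamma h)=R_0\qquad(j\notin F_\theta).\tag{10}$$

Since $R_0<R$, these coordinates are constant on $\Pi$. Thus $P\cap\Pi\subseteq x+V_\theta$, and (a) gives the dimension bound.

Apply (3) to $x-v_\theta$. By (10), every term with $g_i\notin V_\theta$ has $\alpha_i\le R_0$. The point

$$y'=\lfloor v_\theta\rfloor+\sum_{g_i\in V_\theta}\lfloor\alpha_i\rfloor g_i$$

is obtained by rounding down a point of $P$. Hence $y'\in Y_\theta$, and $\|x-y'\|_\infty\le R_1$.

Let $y$ be the centre chosen for $\theta$ and the $2R$-cell of $y'$, and put $x'=x+y-y'$. By Property 3, $x'$ belongs to $X$ and to the $R$-cell of $x$. So (8) fails at $x'$ too. Moreover, $\|x'-y\|_\infty\le R_1$ and $K(y')=K(y)$. Denote this cone by $K$.

*Step 2: long moves.* Suppose that $\nu(K)\le-\gamma$. Then some $z\in K$ has $\|z\|_\infty=H/\gamma$ and $f(z)\le-H$. If $z_j<0$, then $y'_j\ge\tau$, so $x_j\ge H/\gamma$. Similarly, $z_j>0$ implies $u_j-x_j\ge H/\gamma$. Thus $x+z\in P$, and Property 2 yields (8), a contradiction. By (b), therefore, $\nu(K)\ge\gamma$.

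Take any $z\in T(x)$ and apply (3). All terms satisfy $Eg_i=0$. If $g_i\notin K$, then $g_i$ moves some coordinate towards a bound that is within $\tau+R_1\le2\tau$ of $x$. Hence $\alpha_i\le2\tau$. It follows that $z$ is within $l_1$ distance $2n\Gamma\tau=H\tau$ of a vector in $K$, so

$$f(z)\ge\gamma\|z\|_\infty-2H\tau=\gamma(\|z\|_\infty-R/2).$$

Consequently,

$$f(z)\ge\gamma\|z\|_\infty/2\ge\|z\|_\infty/R\qquad\text{if }\|z\|_\infty>R.\tag{11}$$

The same argument with $(x',y)$ in place of $(x,y')$ proves (11) for the moves from $x'$.

*Step 3: short moves.* By (11) and the failure of (8) at $x'$, we have $\delta_y(x')>-\varepsilon$. Condition (c) now gives $\delta_y(x')\ge\varepsilon$, so $x'$ is marked. The moves of length at most $R$ from $x$ are the same as those from $x'$, and the latter stay in $X(y)$. All of them therefore have $f(z)\ge\varepsilon$. Together with (11), this proves (9). ∎

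**Lemma 6.** *There are positive integers $\kappa_1,\kappa_2,\kappa_3$, depending only on $d$, with the following property. Let $B$ be $\phi$-smooth, let $0<\eta<1$, and let $Q\ge2n\Delta W\phi/\eta$ be a power of two. Put*

$$h=Q^{-\kappa_1},\qquad\gamma=Q^{-\kappa_2},\qquad\varepsilon=Q^{-\kappa_3}.$$

*Then, with probability at least $1-\eta$, conditions* (a)–(c) *hold, even with $3\gamma$ and $3\varepsilon$ on the right sides of* (b) *and* (c).

**Proof.** We choose the exponents in order. Note that $\Gamma$ and $L$ are at most powers of $Q$ with exponents depending only on $d$.

If $\dim V_\theta>d$, then $|F_\theta|\ge\ell+d+1$ by Lemma 1(ii). By Lemma 1(iii), $|r_j(c_\theta)|\le5\Gamma h$ for $j\in F_\theta$. The coordinates of $c_\theta$ are independent. Their densities are at most $k\phi$, because some $\lambda_i$ is at least $1/k$. By Lemma 1(iv) and (7), condition (a) fails with probability at most

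$$(L/h)^d(10nk\Gamma\phi h)^{d+1}=L^d(10nk\Gamma\phi)^{d+1}h.$$

Choose $\kappa_1$ so that this is at most $\eta/4$.

Each entry of $B$ almost surely lies in one of $2/h$ rounding intervals. The probability that some entry lies in an interval of probability less than $\eta h/(8kn)$ is at most $\eta/4$. Condition on a value of $\bar B$ for which this does not happen and (a) holds. The entries of $B$ remain independent, and $B$ is now $\psi$-smooth with $\psi=8kn\phi/(\eta h)$. The centres are no longer random.

The cone $K(y)$ is determined by the position of $y$ relative to the $2n$ hyperplanes $y_j=\tau-\frac12$ and $y_j=u_j-\tau+\frac12$. By (a), at most $|\Theta_h|(2n+1)^d$ different cones occur, whatever the value of $\tau$. By Lemma 3, the strengthened condition (b) fails with conditional probability at most

$$3|\Theta_h|(2n+1)^d\,n(4\psi)^k\gamma.$$

Choose $\kappa_2$ so that this is at most $\eta/4$. This fixes $R$, which is at most a power of $Q$ with exponent depending only on $d$.

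By Property 3, there are at most $|\Theta_h|(4nR+1)^d$ centres. Each $X(y)$ splits into at most $(4nWR+1)^e$ sets on which $Ex$ is constant. The total number of these sets is at most

$$Z=|\Theta_h|(4nR+1)^d(4nWR+1)^e.\tag{12}$$

Apply Lemma 4 to each of them, with $D=4R$. The strengthened condition (c) fails with conditional probability at most $3Z(8nR\psi)^a\varepsilon$. Choose $\kappa_3$ so that this is at most $\eta/4$. ∎

## 3 Theorems

**Theorem 1.** *For each $d\ge0$ there is a constant $\kappa$ with the following property. Consider any problem (1) whose circuits have entries bounded by $\Delta$, any partition of the criteria, and any $t$ with $|I_1|+\dots+|I_t|=d+1$. Let the groups before $I_t$ have fixed integer coefficients bounded by $W$, and let $C_{I_t}$ be $\phi$-smooth. For $0<\eta<1$ put*

$$M=(2n\Delta W\phi/\eta)^\kappa.$$

*Then, with probability at least $1-\eta$, the following statements hold for all values of the rows in the later groups.*

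(i) *$G(C+C')=G(C)$ for every $p\in[1,\infty]$ and every admissible $C'$ with $\|C'\|_p<1/M$.*

(ii) *For every $x\in X\setminus G(C)$ there is a solution $x'$ preferred to $x$ with $\|x'-x\|_\infty\le M$.*

(iii) *There are at most $M$ disjoint boxes $\Pi$, each with $\dim(P\cap\Pi)\le d$, such that $G(C)$ is the union of the sets $X\cap\Pi$.*

**Proof.** Take the least $Q$ allowed in Lemma 6, and assume (a)–(c).

Let $C'$ be admissible, with $\|C'\|_\infty\le\|C'\|_p<\varepsilon/(nR)$. It does not affect $G_E$, and for $z\ne0$ it changes $f(z)$ by less than $\varepsilon\|z\|_\infty/R$. So the move in (8) keeps a negative value of $f$, and all moves in (9) keep positive values. By Lemma 5 and Property 4,

$$G(C+C')=\{x\in G_E:\ x\text{ satisfies (9)}\}.\tag{13}$$

The right side does not depend on $C'$, which gives (i). Statement (ii), with $R$ in place of $M$, follows from (13), (8) and Property 4.

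By Properties 3 and 4, membership of a solution in $G_E$ depends only on its $R$-cell. Hence (13) and Lemma 5 show that $G(C)$ consists of the solutions in those $R$-cells that contain a marked point of $G_E$. The convex hulls of these cells are disjoint boxes and satisfy the dimension bound.

To count them, consider the points marked by one centre and having one value of $Ex$. Their images under $B$ lie in a cube of side $4nR$ and are pairwise at $l_\infty$ distance at least $\varepsilon$. Thus there are at most $Z(4nR/\varepsilon+1)^k$ marked points, with $Z$ from (12). This number and $nR/\varepsilon$ are at most $M$ for a suitable $\kappa=\kappa(d)$. ∎

The boxes can be found whenever instances with small numbers can be solved. Let $\mathcal A$ be a class of integer matrices closed under deleting columns and dependent rows. The *exact problem* for $\mathcal A$ is the following: given $A\in\mathcal A$, $b$, $u\ge0$, $w\in\mathbf Z^n$ and $w_0\in\mathbf Z$, find $x\in X$ with $wx=w_0$ or report that none exists. An algorithm for it is *pseudopolynomial* if its time is polynomial in the input length, $\|u\|_\infty$ and $\|w\|_\infty$.

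**Theorem 2.** *Fix $d$, and suppose that the exact problem for $\mathcal A$ has a pseudopolynomial algorithm. Then there is an algorithm that receives $A\in\mathcal A$, $b,u,E,\Delta$ in binary and the groups $I_1,\dots,I_t$, reads binary digits of $B$ on request, and has the following properties.*

(i) *If it stops, it returns disjoint boxes $\Pi$ with $\dim(P\cap\Pi)\le d$ such that $G(C)$ is the union of the sets $X\cap\Pi$.*

(ii) *If $B$ is $\phi$-smooth, then for every $\eta\in(0,1)$ it stops with probability at least $1-\eta$ within time polynomial in the input length and $\Delta W\phi/\eta$.*

*If the algorithm for the exact problem is randomized with bounded error, the same holds outside an additional event of probability at most any prescribed $\eta_0>0$. The time is then also polynomial in $\log(1/\eta_0)$.*

**Proof.** Run the following round for successive powers of two $Q\ge2n\Delta W$, with the parameters of Lemma 6.

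Compute $\bar B$ and all $v_\theta,V_\theta$. Abandon the round if (a) fails. Otherwise compute a basis of each lattice $V_\theta\cap\mathbf Z^n$. List the $2R$-cells meeting $Y_\theta$ by fixing their sides one coordinate at a time. At each stage at most $(4nR+1)^d$ partial choices meet $Y_\theta$. Each choice is tested by an integer program in at most $d$ variables, which takes polynomial time [11]. This also provides the centres.

Next round $B$ to a matrix $\tilde B$ with entrywise error at most $\min\{\gamma,\varepsilon\}/(4nR)$ and with a common denominator polynomial in $Q$. The resulting quantities $\tilde\nu$ and $\tilde\delta_y$ differ from $\nu$ and $\delta_y$ by at most $\gamma$ and $\varepsilon$, respectively. Each $\tilde\nu(K(y))$ is found from $2n$ linear programs.

After a translation, $X(y)$ is a set of the form (1) with the same matrix and upper bounds at most $4R$. For $x\in X(y)$, the vector $(E(x-y),\tilde B(x-y))$ lies in a grid of size polynomial in $Q$. Prescribing its value imposes $d+1$ equations. Positional encoding combines them into one integer equation with coefficients polynomial in $Q$. So the algorithm for the exact problem finds all attained values, with a solution $x^0$ for each. At most $2n$ further calls, with $x_j\le x^0_j-1$ or $x_j\ge x^0_j+1$, decide whether that solution is unique. These data determine $\tilde\delta_y$ on all of $X(y)$.

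Accept the round if always $|\tilde\nu|\ge2\gamma$ and $|\tilde\delta_y|\ge2\varepsilon$. Then (a)–(c) hold, and $\delta_y$ has the sign of $\tilde\delta_y$. A point with $\tilde\delta_y>0$ is the only point of $X(y)$ with its value, so all marked points have been found. By Property 4, their membership in $G_E$ can be read from the list of attained values. Return the boxes of the distinct $R$-cells containing marked points of $G_E$. The proof of Theorem 1 shows that this output is correct.

A round takes time polynomial in the input length and $Q$. By Lemma 6, the first round with $Q\ge2n\Delta W\phi/\eta$ passes these tests with probability at least $1-\eta$. In the randomized case, repeat the $i$-th call until its error probability is at most $\eta_0/(2i^2)$. ∎

When $\Delta$ and $W$ are polynomially bounded, we call the guarantee of Theorem 2 *smoothed polynomial time*, as in [2]. It is a bound with high probability, and no bound on the expected time is claimed. We have not optimized the exponents.

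The closest earlier results concern bounded ranges. Beier and Vöcking [2] related smoothed and pseudopolynomial complexity for Boolean problems, and the scheme of rounding and certification in Theorem 2 is theirs. Röglin and Vöcking [3] extended their work to integer variables of polynomial range. Smoothed Pareto sets were bounded in [4, 5] for Boolean variables, and in [6, 7] with polynomial dependence on the range. Lemma 4 belongs to this theory, and related gap estimates appear in [2, 4]. Friedlander [12] gives smoothed bounds on the stability radius for one criterion and Boolean variables.

Bounds independent of the capacities were known for flows with one criterion [13, 14], where linear programming suffices. Lemma 1(iv) is an isolation argument of that kind, and Lemma 3 is an elementary analogue of the condition number estimates in [15]. The repetition of local structure far from the bounds goes back to Gomory [16]. Finally, De Loera, Hemmecke and Köppe [8] describe Pareto sets compactly for arbitrary ranges when the number of variables is fixed. In Theorems 1 and 2 both the number of variables and the ranges are unrestricted, and the result covers effective solutions that minimize no weighted sum of the criteria.

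## 4 Corollaries

The case $t=1$ of Theorem 1 estimates the quantity (2).

**Corollary 1.** *Let $C_{I_1}$ in problem (1) be $\phi$-smooth, with $k$ rows. Then, with probability at least $1-\eta$,*

$$\rho_p(C)\ge\Big(\frac{\eta}{2n\Delta\phi}\Big)^{\kappa}\qquad\text{for all }1\le p\le\infty,$$

*where $\kappa$ depends only on $k$. Perturbations smaller than this bound also create no new effective solutions. For $k=2$, on the same event, $G(C)$ is a disjoint union of at most $(2n\Delta\phi/\eta)^\kappa$ arithmetic progressions in $\mathbf Z^n$.*

For Gaussian noise, inequality constraints can be treated as well, although slack variables carry no random coefficients.

**Corollary 2.** *Let $X=\{x\in\mathbf Z^n:A'x\le b,\ 0\le x\le u\}$, where the data are integer and $A'$ has $\ell$ rows and subdeterminants bounded by $\Delta\ge1$. Let $C_{I_1}$ be a fixed $k\times n$ matrix with entries in $[-1,1]$ plus independent $N(0,\sigma^2)$ noise, $0<\sigma\le1$. Then, with probability at least $1-\eta$,*

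$$\rho_p(C)\ge\Big(\frac{\sigma\eta}{2(n+\ell)\Delta}\Big)^{\kappa'}\qquad\text{for all }1\le p\le\infty,$$

*where $\kappa'$ depends only on $k$.*

**Proof.** Introduce the slack vector $x^*=b-A'x$. The circuits of $(A',I)$ have entries bounded by $\Delta$. Put $\sigma_0=\sigma/((n+\ell)\Delta)$. The matrix $\sigma^2I-\sigma_0^2(I+A'^TA')$ is positive semidefinite. So the rows of $C_{I_1}$ can be represented as

$$B_i=\xi_i+\zeta_i-\zeta_i^*A',$$

where the $\xi_i$ are Gaussian vectors, and the coordinates of all $\zeta_i,\zeta_i^*$ are $N(0,\sigma_0^2)$, independent of each other and of the $\xi_i$. On feasible points, $(\xi_i+\zeta_i)x+\zeta_i^*x^*$ differs from $B_ix$ by a constant.

Choose $S\ge2$, polynomial in $k(n+\ell)/\eta$, so that all coordinates of the $\xi_i,\zeta_i,\zeta_i^*$ lie in $[-S/2,S/2]$ with probability at least $1-\eta/2$. Condition on such values of the $\xi_i$, and on the event that all coefficients of the extended criteria lie in $[-S,S]$. These coefficients remain independent. After division by $S$ they form an $(S/\sigma_0)$-smooth matrix. Apply Theorem 1 with $\eta/2$ to perturbations of its first $n$ columns. ∎

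**Corollary 3.** *Fix $d$, let $W$ be polynomially bounded, and let $B$ be $\phi$-smooth. With $b$ and $u$ written in binary, the boxes describing $G(C)$ can be found in randomized smoothed polynomial time for each of the following feasible sets:*

1. *integer flows with prescribed balances in an arbitrary network;*
2. *capacitated perfect $b$-matchings in an arbitrary graph;*
3. *sets (1) with a fixed number of equations and polynomially bounded entries of $A$.*

*Within the same time bound one can compute $|G(C)|$ exactly and optimize a given rational linear function over $G(C)$. In the third case the algorithm is deterministic.*

**Proof.** For flows $\Delta=1$. The circuits of the incidence matrix of an undirected graph are even cycles and pairs of odd cycles joined at a vertex or by a path, so $\Delta\le2$ there. In the third case $\Delta$ is polynomial by Cramer's rule, and dynamic programming solves the exact problem.

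To solve the exact problem in the first two cases, replace each arc or edge by $u_j$ copies of unit capacity. For flows, subdivide each copy by a vertex of prescribed degree one. This vertex is joined to the head if the copy is used and to the tail otherwise. Both problems now ask for a subgraph with prescribed degrees and weight. Tutte's construction [17] reduces this to finding a perfect matching of prescribed weight. For weights written in unary, that takes randomized polynomial time [18].

Thus Theorem 2 applies. In a lattice basis, each $X\cap\Pi$ is the set of integer points of a rational polytope in at most $d$ variables. Counting [19] and linear optimization [11] over such a set take polynomial time, and the sets are disjoint. ∎

The hypothesis of Theorem 2 is also necessary.

**Corollary 4.** *Suppose that on $\mathcal A$ the number $\Delta$ is bounded by a fixed polynomial in the length of $A$. The boxes describing the Pareto set of (1) can be found in randomized smoothed polynomial time for every fixed $m$ if and only if the exact problem for $\mathcal A$ has a randomized pseudopolynomial algorithm.*

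**Proof.** Sufficiency is Theorem 2. For necessity, take a power of two $S\ge\|w\|_\infty$ and the two criteria $\pm w/(2S)$. Add independent uniform noise so small that each criterion changes by less than $1/(4S)$ on $[0,u]$. This needs only $\phi=O(nS\|u\|_\infty)$. Now $Bx'\le Bx$ implies $wx'=wx$. So every value of $wx$ on $X$ is attained on the Pareto set. Compute the boxes, and solve $wx=w_0$ in each set $X\cap\Pi$ by [11]. ∎

We finish with three examples, all with $s=1$, that show which features of Theorem 1 are unavoidable.

**Example 1 (the dimension $k-1$ is optimal).** Let $X=\{x\in\mathbf Z^k_+:\sum_jx_j=D\}$ and $\|B-I/2\|_\infty<1/(4k)$. Every move satisfies $\max_iz_i\ge\|z\|_1/(2k)$, so $f(z)>0$. All $\binom{D+k-1}{k-1}$ solutions are effective. They cannot be covered by a number of lower-dimensional polytopes that is independent of $D$.

**Example 2 (a power of $\Delta$ is necessary).** Let $X=\{x\in\mathbf Z^3:x_2=\Delta x_3,\ 0\le x\le(\Delta,\Delta,1)\}$. Let each entry of $B$ be within $0.1$ of the corresponding entry of

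$$\begin{pmatrix}0.8&0.4&0\\-0.2&-0.8&0\end{pmatrix}.$$

Put $x'=(0,\Delta,1)$, and let $x=(j,0,0)$ with the largest $j$ for which $B_1x<B_1x'$. Then $0\le j<\Delta$. The solutions with $x_3=0$ are pairwise incomparable, and all others have a larger first criterion than $x$. So $x$ is effective. Also $0<B_1(x'-x)\le0.9$ and $B_2(x'-x)<0$. By (2), $\rho_p<1/\Delta$ for every such matrix.

**Example 3 (no linear tail bound is independent of the range).** For a fixed range, Lemma 4 and (2) give $\Pr(\rho_p<\varepsilon)=O(\varepsilon)$. Now let $X=\{0,\dots,D\}^2$, and let $B$ be uniform on $[-1,1]^{2\times2}$. We show that, for small $\varepsilon$ and $D\ge\varepsilon^{-1/2}$,

$$\Pr(\rho_p<\varepsilon)\ge c\,\varepsilon\log^2(1/\varepsilon)$$

with an absolute constant $c>0$.

Consider the rows $B_1=a_1(1,-\beta)$ and $B_2=a_2(-1,\alpha)$, with $a_1,a_2\in[1/2,1]$ and $0<\alpha<\beta<1$. The density of these parameters is bounded below. A nonzero $z$ satisfies $Bz\le0$ exactly when $z_2>0$ and $\alpha\le z_1/z_2\le\beta$.

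For coprime integers $1\le j'<j\le(4\varepsilon)^{-1/2}$, take the fractions $i/j<i'/j'$ in $[0,1]$ with $i'j-ij'=1$. Every fraction strictly between them has denominator greater than $j$. Let $\alpha\in(i/j,\ i/j+\varepsilon)$, and let $\beta$ lie in the right half of $(i/j,\ i'/j')$. Then $(0,D-j)$ is effective. The move $z=(i,j)$ from it has $B_1z<0$ and $0<B_2z<j\varepsilon$, so $\rho_p<\varepsilon$ by (2).

Different pairs $(j,j')$ give fractions $i/j$ at least $4\varepsilon$ apart, so these events are disjoint. Each has probability at least a constant times $\varepsilon/(jj')$. Summing over the coprime pairs gives the stated bound.
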